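# A Short Proof of the Log-Linear Complexity of Non-Parametric Online Changepoint Detection by Functional Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NP-FOCuS procedure of Romano, Eckley and Fearnhead detects a change in the distribution of a data stream by running several Bernoulli likelihood-ratio tests. Its speed rests on one theorem: after $n$ observations, each one-sided test stores on average at most $\log n+1$ curves, or $2(\log(n/2)+1)$ if one change has occurred. The original proof imports Sparre Andersen's theorem on the convex minorant of a random walk. We give a short, self-contained proof with the same constants. Moving the first observation to the end of the sample shows that the $n$th observation adds at most $1/n$ to the expected number of candidate changepoints. The argument uses no result from fluctuation theory, and ties need no separate treatment.

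## 1 Introduction

A likelihood-ratio test for a change must consider every past time as a possible changepoint. In an online analysis, doing so directly makes each observation more expensive to process than the last. Functional pruning avoids this by regarding each candidate as a curve in the post-change parameter and keeping only the curves on the upper envelope. Romano et al. (2021) developed this approach for a Gaussian change in mean. Romano et al. (2023) gave a Bernoulli version, Ber-FOCuS, and built the non-parametric detector NP-FOCuS from it. Their Theorem 4, a logarithmic bound on the expected number of stored curves, is the subject of this paper.

Their proof relates the stored curves to the vertices of the convex minorant of the partial sums, and then appeals to Sparre Andersen (1954). For exchangeable increments with no ties among subset averages, his theorem says that the number of faces of the minorant is distributed as the number of cycles of a uniform permutation. This theorem carries the difficulty. It also needs adjusting for binary data, which do have ties. For example, with two Bernoulli$(\theta_0)$ observations the middle point is a vertex with probability $\theta_0(1-\theta_0)$ rather than $1/2$.

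There are several ways to count these vertices. Goldie (1989), Steele (2002) and Abramson and Pitman (2011) match faces with cycles, building on Spitzer (1956). Abramson et al. (2011) and González Cázares and Mijatović (2022) use a transformation that reorders four pieces of the path. For the mean alone, the most direct route we know is that of Baxter (1961), who counts the edges spanning each number of steps. Mysliuk (2026) extends that count to walks with ties.

Our approach is an induction on $n$ that never examines faces. We split the candidates at the lowest point of the centred random walk. Those on the left survive deletion of the last observation, and those on the right survive deletion of the first. In expectation, the two groups together are no larger than the candidate set of a sample of size $n-1$, and what remains contributes at most $1/n$.

Section 2 expresses the stored curves through the partial sums, and Section 3 proves the bound. Section 4 gives an example and compares the proof with earlier ones, and Section 5 concludes. The Appendix checks that the implemented pruning rule keeps the curves that we count.

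## 2 A Representation of the Stored Curves

### 2.1 Overview of the Problem

Let $x_1,\dots,x_n\in\{0,1\}$ and fix $\theta_0\in(0,1)$. The log-likelihood ratio for a change from rate $\theta_0$ to rate $\theta$ after time $\tau\in\{0,\dots,n\}$ is

$$
q_\tau(\theta)=\sum_{t=\tau+1}^n\left[x_t\log\frac{\theta}{\theta_0}+(1-x_t)\log\frac{1-\theta}{1-\theta_0}\right],
$$

so $q_n$ is the zero line. Ber-FOCuS represents $Q_n=\max_\tau q_\tau$ by its pieces. The curves stored for $\theta>\theta_0$ are therefore indexed by

$$
\mathcal I_{1:n}=\{\tau:\ q_\tau=Q_n\text{ on some non-empty open subinterval of }(\theta_0,1)\}.
$$

This set includes the zero line whenever it is a piece. Our aim is to bound $E(\#\mathcal I_{1:n})$.

### 2.2 From Curves to Partial Sums

Write $S_t=x_1+\dots+x_t$, with $S_0=0$. For integers $0\le a<b\le n$ and real $s$, define

$$
m_{a,b}(s)=\text{the smallest }t\in\{a,\dots,b\}\text{ that minimises }S_t-st,
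$$

and define the set of *candidates*

$$
C_{a,b}=\{m_{a,b}(s):\ 0<s<1\}.
$$

The translate $C_{a,b}-a$ is the set $C_{0,b-a}$ computed from $x_{a+1},\dots,x_b$. A smallest minimiser remains one on any smaller range that contains it, so

$$
C_{0,n}\cap[a,b]\subseteq C_{a,b}. \tag{1}
$$

**Lemma 1.** *For every $\theta_0\in(0,1)$, we have $\mathcal I_{1:n}\subseteq C_{0,n}$.*

**Proof.** For $\theta\in(\theta_0,1)$, put

$$
\beta=\log\frac{1-\theta_0}{1-\theta},\qquad \alpha=\beta+\log\frac{\theta}{\theta_0},\qquad s=\frac{\beta}{\alpha}.
$$

Then $\alpha>0$, $0<s<1$ and

$$
q_\tau(\theta)=\alpha\,[(S_n-sn)-(S_\tau-s\tau)]. \tag{2}
$$

For $\tau<\tau'$, the difference $q_\tau-q_{\tau'}$ is strictly concave and vanishes at $\theta_0$, so the two curves meet at most once in $(\theta_0,1)$. Each $\tau\in\mathcal I_{1:n}$ is therefore the only maximiser of (2) at some $\theta$, and then $\tau=m_{0,n}(s)$. $\square$

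### 2.3 Extension to Unknown $\theta_0$

When the pre-change rate is unknown, Ber-FOCuS keeps the locations that would be stored for some known value of $\theta_0$ (Romano et al., 2023, Section 2.4). Since $C_{0,n}$ does not depend on $\theta_0$, it contains these locations too. A bound on $\#C_{0,n}$ thus covers both versions of the algorithm.

## 3 Computational Complexity of the Procedure

Let $H_n=1+1/2+\dots+1/n$. The following proposition is the whole counting argument.

**Proposition 2.** *If $x_1,\dots,x_n\in\{0,1\}$ are exchangeable, then $E(\#C_{0,n})\le H_n$.*

**Proof.** We use induction on $n$, starting from $C_{0,1}=\{1-x_1\}$. For $n\ge2$, let $\bar x=S_n/n$ and

$$
u=m_{0,n-1}(\bar x),\qquad v=m_{1,n}(\bar x).
$$

The centred walk $S_t-t\bar x$ vanishes at $t=0$ and at $t=n$. If it is ever negative, then $u=v$. Otherwise $u=0$ and $S_t\ge t\bar x$ for all $t$. In that case $m_{0,n}(s)$ is $0$ for $s\le\bar x$ and $n$ for $s>\bar x$, so the only possible candidate in $(u,v]$ is $n$, which requires $v-u=n$. In both cases $(u,v]$ contains at most $(v-u)/n$ points of $C_{0,n}$. Applying (1) on either side of this interval gives

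$$
\#C_{0,n}\ \le\ \#\big(C_{0,n-1}\cap[0,u]\big)+\frac{v-u}{n}+\#\big(C_{1,n}\cap(v,n]\big). \tag{3}
$$

Now replace the data by $(x_2,\dots,x_n,x_1)$. This preserves their distribution and the value of $\bar x$, and it turns $S_t$ into $S_{t+1}-S_1$ for $t\le n-1$. Hence

$$
(C_{0,n-1},\,u)\ \overset{d}{=}\ (C_{1,n}-1,\ v-1). \tag{4}
$$

By (4), $E(v-u)=1$, and the last term of (3) has the same mean as $\#(C_{0,n-1}\cap(u,n-1])$. Taking expectations in (3), we obtain

$$
E(\#C_{0,n})\le E(\#C_{0,n-1})+\frac1n\le H_n. \qquad\square
$$

We can now prove Theorem 4 of Romano et al. (2023).

**Theorem 3.** *Let $x_1,\dots,x_n$ be independent Bernoulli variables. If they have a common rate, then*

$$
E(\#\mathcal I_{1:n})\le\log n+1.
$$

*If the rate changes once, after a time $\nu\in\{1,\dots,n-1\}$, then*

$$
E(\#\mathcal I_{1:n})\le 2(\log(n/2)+1).
$$

**Proof.** The first bound follows from Lemma 1, Proposition 2 and $H_n\le\log n+1$. For the second, Lemma 1 and (1) give $\mathcal I_{1:n}\subseteq C_{0,\nu}\cup C_{\nu,n}$. Applying Proposition 2 to each segment,

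$$
E(\#\mathcal I_{1:n})\le H_\nu+H_{n-\nu}\le 2+\log\{\nu(n-\nu)\}\le 2+2\log(n/2). \qquad\square
$$

Replacing $x_t$ by $1-x_t$ and $\theta_0$ by $1-\theta_0$ gives the same bounds for $\theta<\theta_0$. With $M$ fixed quantile values, NP-FOCuS maintains $2M$ such lists, and the work in an iteration is proportional to their total length. Its expected cost over $n$ observations is therefore $\mathcal O(Mn\log n)$.

## 4 Evaluation of the Argument

### 4.1 A Worked Example

Take $n=3$ and let the data be uniform on the three sequences with a single one. The table lists the quantities in the proof of Proposition 2.

| data | $u$ | $v$ | $C_{0,2}$ | $C_{1,3}$ | $C_{0,3}$ | right side of (3) |
|---|---|---|---|---|---|---|
| 001 | 2 | 2 | $\{2\}$ | $\{2\}$ | $\{2\}$ | $1+0+0$ |
| 010 | 1 | 1 | $\{1\}$ | $\{1,3\}$ | $\{1,3\}$ | $1+0+1$ |
| 100 | 0 | 3 | $\{0,2\}$ | $\{3\}$ | $\{0,3\}$ | $1+1+0$ |

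Here $v-u$ has mean $1$, as (4) requires. The expected number of candidates rises from $4/3$ to $5/3$, so the increment $1/n$ is attained.

### 4.2 Comparison with Earlier Proofs

The reduction in Section 2 is not new. The inclusion (1) and its use at a changepoint go back to Romano et al. (2021). The linearisation (2) appears for exponential families in Ward et al. (2023), Pishchagina et al. (2023) and Romano et al. (2026). The simplification lies in Proposition 2.

The proofs through permutations or path transformations construct a rearrangement that depends on the data and show that it preserves the law of the walk. They yield the whole distribution of the number of faces, which is more than is needed here. The direct count of the mean, in the form given by Mysliuk (2026), has three steps:

1. Assign a pair of times to each edge, with a rule for ties, and describe the resulting event on the three parts of the path.
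2. Sum over the positions of a pair $k$ steps apart, using an identity for the probabilities that a walk stays on one side of a line.
3. Bound the remaining probability by $1/k$ with a cycle lemma.

In Proposition 2, the pathwise inequality (3) and one fixed permutation of the data replace all three steps.

Two ingredients have classical precedents. Centring the walk and locating its minimum is the idea behind the cycle lemma (Spitzer, 1956). The part of that lemma needed in step 3 is replaced here by the identity $E(v-u)=1$, which comes from the same symmetry that drives the induction. Comparing the first $n-1$ increments with the last $n-1$ is familiar from inductive proofs of the formula for the expected maximum of a random walk (see Kac, 1954). We are not aware of an earlier use of these ideas to count vertices as in (3).

## 5 Remarks and Conclusions

We have proved the complexity theorem for NP-FOCuS with its original constants, for known or unknown pre-change rate. Independence entered only through exchangeability within each segment. If the data consist of $K$ exchangeable segments of fixed lengths $n_1,\dots,n_K$, with arbitrary dependence between segments, the same proof gives

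$$
E(\#\mathcal I_{1:n})\le\sum_{j=1}^K H_{n_j}\le K(\log(n/K)+1).
$$

The argument bounds only the mean and does not recover Sparre Andersen's distributional identity.

## Appendix: The Pruning Rule

This appendix is not used in the proof of Theorem 3. It rederives the known fact that the implementation of Ber-FOCuS keeps the pieces of $Q_n$ (Romano et al., 2023; Ward et al., 2023), and it makes two conventions explicit.

**The rule.** The list starts as $\{0\}$. When $x_n$ arrives it holds $\tau_1<\dots<\tau_k=n-1$, and $l_i$ denotes the left end of the interval on which $\tau_i$ is optimal. Working backwards from $i=k$, the algorithm deletes $\tau_i$ as long as $q_{\tau_i}(l_i)\le0$. It then appends $n$. The root-free form of the test is

$$
r_{\tau_i}\le r_{\tau_{i-1}},\qquad\text{where } r_\tau=\frac{S_n-S_\tau}{n-\tau}, \tag{5}
$$

with $\theta_0$ on the right when $i=1$.

**Change of variable.** In Lemma 1 we have $\beta=\log(1-\theta_0+\theta_0e^\alpha)$. As a function of $\alpha$, this is strictly convex, vanishes at $0$ with derivative $\theta_0$, and satisfies $\beta/\alpha\to1$ as $\alpha\to\infty$. Thus $\theta\mapsto s=\beta/\alpha$ is an increasing bijection of $(\theta_0,1)$ onto itself. By (2), dividing by $\alpha$ turns the curves with $\tau<n$ into the strictly decreasing lines

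$$
L_\tau(s)=(n-\tau)(r_\tau-s).
$$

Let $G=\max_{\tau<n}L_\tau$.

**Correctness.** Suppose inductively that the list holds the pieces of $Q_{n-1}$, possibly followed by a placeholder that attains the envelope only at $s=1$. The new observation adds the same function to every line. Hence $G=L_{\tau_i}$ on the existing intervals $[\lambda_i,\lambda_{i+1}]$ in the variable $s$, where

$$
\theta_0=\lambda_1<\dots<\lambda_k\le\lambda_{k+1}=1.
$$

Since $G$ is strictly decreasing and $G(1)\le0$, the entry $\tau_i$ is a piece of $\max(G,0)$ exactly when $G(\lambda_i)>0$. The entries that fail this condition form a final run of the list, which includes any placeholder. So the test $q_{\tau_i}(l_i)\le0$ deletes exactly the entries that are not pieces of $Q_n$.

For $i>1$, the lines of $\tau_{i-1}$ and $\tau_i$ meet at $\lambda_i$, which gives

$$
r_{\tau_i}-r_{\tau_{i-1}}=G(\lambda_i)\left(\frac1{n-\tau_i}-\frac1{n-\tau_{i-1}}\right).
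$$

The bracket is positive. Also $G(\lambda_1)=(n-\tau_1)(r_{\tau_1}-\theta_0)$. Hence (5) is the same test.

It remains to consider the appended zero line. If $x_n=0$, then $G(1)<0$ and it is the last piece of $Q_n$. If $x_n=1$, then $G(1)=0$ and it is a placeholder. This completes the induction: apart from a placeholder, the list is $\mathcal I_{1:n}$.

For unknown $\theta_0$, rule (5) is run with $0$ in place of $\theta_0$. The same argument shows that it keeps the pieces of the envelope of the lines on $0<s<1$. Each such piece is the unique maximum at some $s$, so its index lies in $C_{0,n}$.

**Conventions.** The statement of the original theorem forces both of the following.

- A placeholder is not counted as a stored function. It is optimal for no $\theta\in(\theta_0,1)$ and is always deleted at the next step. Counting it would give a mean of $1+\theta_0>\log 1+1$ at $n=1$.
- Ties are pruned, as in the weak inequality of Algorithm 2 of Romano et al. (2023). With a strict inequality in (5), a run of $n$ ones would retain $n$ curves, and for $n\ge2$ the bound would fail as $\theta_0\to1$.
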